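# Exact Conditions on Inertia and Weights for Weak Convergence to Common Fixed Points of Countably Many Quasi-nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the process $x_{n+1}=\sum_i w_{i,n}T_i(x_n+\theta_n(x_n-x_{n-1}))$ in a real Hilbert space. Here $(T_i)$ is a finite or countable family of demi-closed $\alpha$-averaged quasi-nonexpansive mappings with a common fixed point, $\alpha\in(0,1)$, $\theta_n\in[0,1]$, and the $w_{i,n}$ are arbitrary convex weights. Under the usual requirement $\sum_n\theta_n|x_n-x_{n-1}|^2<\infty$, weak convergence to a common fixed point follows from three conditions on the parameters: for some $N$, the products of $N$ consecutive $\theta_n$ stay away from one; every mapping receives infinite total weight; and the weights contain no *relay*, a pattern defined by their sums over long windows. In infinite dimension, these conditions are also necessary for convergence to hold for all such families. The sufficiency part allows the mappings to vary with $n$. It extends a theorem of Maingé (2007) to operator sequences that need not be asymptotically demi-closed.

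**Mathematics Subject Classifications (2020)** 47H09 · 47H10 · 47J26 · 65J15.

**Key words** quasi-nonexpansive mapping · inertial method · common fixed point · countable family · vanishing weights · weak convergence.

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and fix $\alpha\in(0,1)$. Writing $\mathrm{Fix}(T)$ for the fixed point set of $T$, we work with the class

$$\mathcal F_\alpha:=\Big\{T\colon H\to H\ \Big|\ \langle x-Tx,x-q\rangle\ge \frac1{2\alpha}|x-Tx|^2\ \text{ for all } x\in H,\ q\in \mathrm{Fix}(T)\Big\}$$

of $\alpha$-averaged quasi-nonexpansive mappings. For $\alpha\ge 1/2$ it contains the resolvents of maximal monotone operators and the subgradient projections. Given a nonempty index set $I\subset\mathbb N$, we consider the process

$$\left[\begin{array}{l} x_{n+1}:=\mathcal T_nv_n,\qquad v_n:=x_n+\theta_n(x_n-x_{n-1}),\qquad \mathcal T_n:=\sum_{i\in I}w_{i,n}T_{i,n}\qquad(n\ge1),\\[2pt] x_0,x_1\in H,\qquad \theta_n\in[0,1],\qquad w_{i,n}\ge0,\qquad \sum_{i\in I}w_{i,n}=1.\end{array}\right.\tag{1.1}$$

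For each $i\in I$, the sequence $(T_{i,n})_n$ is tied to a set $S_i\subset H$ by the conditions of Maingé [14]:

- (C1) $T_{i,n}\in\mathcal F_\alpha$ for all $n$.
- (C2) $S_i\subset\mathrm{Fix}(T_{i,n})$ for all $n$.
- (C3) If $\xi_n-T_{i,n}\xi_n\to0$ strongly, then every weak cluster point of $(\xi_n)$ lies in $S_i$.

We always assume that $S:=\bigcap_{i\in I}S_i\neq\emptyset$, and we look for a point of $S$.

The main theorem of [14] (Theorem 3.2 there) treats a single index. It gives weak convergence when $\sup_n\theta_n<1$ and

$$\sum_{n\ge1}\theta_n|x_n-x_{n-1}|^2<\infty.\tag{1.2}$$

Countable families $T_{i,n}=T_i$ are reduced to that case in [14, Theorem 4.2] by assuming $\liminf_n w_{i,n}>0$ for every $i$, so that $(\mathcal T_n)$ itself satisfies (C3) relative to $S$. This reduction breaks down for small weights. For instance, if $I=\{0,1\}$ and $w_{1,n}\to0$, then $\xi-\mathcal T_n\xi\to0$ for every $\xi\in S_0$.

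To describe what replaces these assumptions, put
$$w_B[m,n):=\sum_{m\le k<n}\ \sum_{i\in B}w_{i,k}\qquad(B\subset I),$$
and write $w_i$ for $w_{\{i\}}$. A **relay** is a pair of sequences $(A_k)_{k\ge1}$, $(B_k)_{k\ge0}$ of subsets of $I$ with the following two properties.

- (R1) Each $A_k$ equals $B_l$ for infinitely many $l$.
- (R2) For every integer $M\ge1$ there are integers $M\le n_0<n_1<\dots<n_{M+1}$ such that
$$w_{B_k}[n_k,n_{k+1})\ge M\quad(0\le k\le M),\qquad w_{A_k\cap[0,M]}[n_{k-1},n_{k+1})\le \frac1M\quad(1\le k\le M).$$

Thus the team $B_k$ works during the $k$-th window, the team $A_k$ rests across the handover at $n_k$, and every team that has rested is called on infinitely often. Three mappings used cyclically, in runs whose lengths tend to infinity, give the relay $B_k=\{k\}$, $A_k=\{k+1\}$ (modulo 3). An infinite team can work while each of its members rests: if $w_{i,n}\to0$ for every $i$, then $A_k=B_k=I$ is a relay. Our conditions on the parameters are:

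- (H) There is $N\ge1$ such that $\sup_{m\ge0}\theta_{m+1}\cdots\theta_{m+N}<1$.
- (W1) $\sum_n w_{i,n}=\infty$ for every $i\in I$.
- (W2) The weights admit no relay.

We prove that (C1)–(C3), (H), (W1), (W2) and (1.2) imply weak convergence to a point of $S$ (Theorem 3.4). Conversely, let $H$ be infinite dimensional. If (H), (W1) or (W2) fails for given parameters, then the conclusion fails for some demi-closed family $T_{i,n}=T_i$ and some orbit satisfying (1.2) (Theorem 5.1). Under (C1)–(C3), (H) and (1.2), the following cases are covered, among others.

(1) One index, or $\liminf_nw_{i,n}>0$ for all $i$. This recovers Theorems 3.2 and 4.2 of [14].

(2) Two indices with arbitrary weights satisfying (W1).

(3) Infinitely many indices with $w_{i,n}$ proportional to $\gamma_in^{-p_i}$, where $\gamma_i>0$, $\sum_i\gamma_i<\infty$ and $p_i\ge p_0=0$, provided the $p_i$ are at most $1$ and take finitely many values. In infinite dimension this proviso is necessary for convergence for all families.

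Inertial proximal methods go back to Alvarez and Attouch [2]. Maulén, Fierro and Peypouquet [15] and Cortild and Peypouquet [10] enlarged the range of parameters for which (1.2) is automatic, and allowed variable relaxation and, in [10], errors. Their weak convergence theorems retain asymptotic demi-closedness of the whole operator sequence. Attouch and Cabot [3] went beyond $\sup_n\theta_n<1$ for proximal methods, and the numbers $\sigma_n$ of Lemma 2.2 are taken from their work. Our contribution concerning (H) is therefore mainly its necessity.

Without inertia, the standard hypothesis for countable families is the admissible control of Browder [7], under which every index returns with bounded gaps; see Combettes [9] and Barshad and Censor [4]. Condition (W1) was used by Aharoni and Censor [1] for finitely many projections in finite dimension, and [8] extends this to continuous cutters. Unbounded gaps in infinite dimension were studied by Tseng [17], and by Dye and Reich [11] for two suitable nonexpansive mappings or three projections. The idea of passing from one weak cluster point to another that is farther from a common fixed point appears in Borodin and Kopecká [6], and it underlies Lemma 3.3. Our main counterexample moves along a sphere with little loss of norm, as do those of Hundal [12] and Kopecká and Paszkiewicz [13]. It starts from the Gaussian curve with harmonic mesh used by Bauschke and Tung [5].

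The aim of this paper is thus to find all inertial sequences in $[0,1]$ and all arrays of weights for which the convergence theorem of [14] remains true. Section 3 proves sufficiency, Section 4 proves necessity, and Section 5 gives explicit cases.

## 2. Preliminaries

We use the following terms.

- A mapping $T$ is *quasi-nonexpansive* if $|Tx-q|\le|x-q|$ for all $x\in H$ and $q\in\mathrm{Fix}(T)$. Expanding the square shows that $T\in\mathcal F_\alpha$ if and only if $\mathrm{Id}+(T-\mathrm{Id})/\alpha$ is quasi-nonexpansive.
- A mapping $T$ is *demi-closed* if $\xi_n\rightharpoonup\xi$ and $\xi_n-T\xi_n\to0$ imply $T\xi=\xi$. For such a $T\in\mathcal F_\alpha$, the constant sequence $T$ satisfies (C1)–(C3) relative to $\mathrm{Fix}(T)$.

REMARK 2.1. By (C1) and (C2), $|x-T_{i,n}x|\le2\alpha|x-q|$ for $q\in S$, so the series defining $\mathcal T_nx$ converges absolutely. Condition (C3) also holds along subsequences, since the missing terms can be filled in with a point of $S_i$. By (C2) and (C3), each $S_i$ is weakly sequentially closed.

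LEMMA 2.1 (Opial [16]). *Suppose that $\lim_n|x_n-q|$ exists for every $q$ in a nonempty set $S$, and that all weak cluster points of $(x_n)$ lie in $S$. Then $(x_n)$ converges weakly to a point of $S$.*

LEMMA 2.2. *Under* (H) *there is $\kappa\ge1$ such that*
$$\sigma_n:=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots\le\kappa\qquad\text{for all } n,$$
*and such that nonnegative numbers with $a_{k+1}\le\theta_ka_k+b_k$ for $m\le k<n$ satisfy*
$$\sum_{k=m}^na_k\le\kappa\Big(a_m+\sum_{k=m}^{n-1}b_k\Big),\qquad\text{and}\qquad \sum_{k=m}^na_k^2\le\kappa^2\sum_{k=m}^{n-1}b_k^2\quad\text{if }a_m=0.$$

*Proof.* Let $\vartheta\in(0,1)$ bound the products in (H). A product of $k$ consecutive $\theta_n$ is at most $\pi_k:=\vartheta^{\lfloor k/N\rfloor}$. Take $\kappa:=\sum_{k\ge0}\pi_k$, which bounds $\sigma_n$. We have $a_k\le\pi_{k-m}a_m+\sum_{l=m}^{k-1}\pi_{k-1-l}b_l$, and Young's inequality for convolutions gives both estimates. □

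The next lemma controls the tails of an infinite family.

LEMMA 2.3. *Under* (W2), *for every $B\subset I$ there are a finite set $F\subset B$ and $C>0$ such that $w_B[m,n)\le C(1+w_F[m,n))$ for all $m\le n$.*

*Proof.* Suppose this fails for $B$. Fix $M$, and put $F=B\cap[0,M]$ and $L=(M+1)^2$. There are windows on which $w_B/(1+w_F)$ is arbitrarily large. Starting from the left end of such a window, cut off consecutive pieces of $B$-weight in $[L,L+1)$. This is possible because one step has weight at most $1$.

There are at least $w_B/(L+1)-1$ pieces, so we can arrange that there are more than $1+M(1+w_F)$. Then some piece other than the first has $F$-weight at most $1/M$. It begins after time $M$ and contains $M+1$ consecutive windows of $B$-weight at least $M$. Hence $A_k=B_k=B$ is a relay, contrary to (W2). □

## 3. Asymptotic Convergence of the Method

Let $(x_n)$ be generated by (1.1), and set
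$$h_n:=x_n-x_{n-1},\qquad f_n:=x_{n+1}-v_n,\qquad g_n:=\sum_{i\in I}w_{i,n}|v_n-T_{i,n}v_n|^2 .$$
Then $h_{n+1}=\theta_nh_n+f_n$ and $|f_n|^2\le g_n$. For $y\in H$, put $\phi_n(y):=\frac12|x_n-y|^2$ and $\Delta_n(y):=\phi_n(y)-\phi_{n-1}(y)$. Expanding the squares gives the identity of [14, Lemma 3.1]:

$$\Delta_{n+1}(y)=\theta_n\Delta_n(y)+\langle f_n,v_n-y\rangle+\tfrac12|f_n|^2+\tfrac12\theta_n(1+\theta_n)|h_n|^2.\tag{3.1}$$

For $q\in S$, conditions (C1) and (C2) give $\langle f_n,v_n-q\rangle\le-g_n/(2\alpha)$. With $\nu:=(1-\alpha)/(2\alpha)>0$, we obtain

$$\Delta_{n+1}(q)\le\theta_n\Delta_n(q)-\nu g_n+\tfrac12\theta_n(1+\theta_n)|h_n|^2.\tag{3.2}$$

In the three lemmas below we assume (C1)–(C3), (H), (W1), (W2) and (1.2).

LEMMA 3.1. (i) *For every $q\in S$, $\lim_n|x_n-q|$ exists. Moreover, $\sum_n g_n<\infty$ and $h_n\to0$.*

(ii) *Let $y\in H$, $q\in S$ and $B:=\{i\in I\mid y\notin S_i\}$. There are numbers $\varepsilon_m\to0$ such that*
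$$\langle x_n-x_m,y-q\rangle\ge-\varepsilon_m\big(1+w_B[m,n)^{1/2}\big)\qquad\text{for all } n\ge m.$$

*Proof.* (i) We argue as in [2]. By (3.2), (1.2) and Lemma 2.2, the positive parts $[\Delta_n(q)]_+$ are summable. Since $\phi_n(q)\ge0$, it follows that $\sum_n|\Delta_n(q)|<\infty$, so $\phi_n(q)$ converges. Summing (3.2) gives $\sum_n g_n<\infty$. Thus $f_n\to0$. Since $\theta_nh_n\to0$ by (1.2), we get $h_n\to0$.

(ii) In $\langle f_n,v_n-y\rangle=\sum_iw_{i,n}\langle T_{i,n}v_n-v_n,v_n-y\rangle$, the terms with $i\notin B$ are nonpositive. The others add up to at most $C(g_n\sum_{i\in B}w_{i,n})^{1/2}$, where $C:=\sup_n|v_n-y|$. By (3.1), Lemma 2.2 and the Cauchy–Schwarz inequality,
$$\phi_n(y)-\phi_m(y)\le\kappa\Big(|\Delta_m(y)|+\sum_{k\ge m}\big(g_k+\theta_k|h_k|^2\big)+C\Big(\sum_{k\ge m}g_k\Big)^{1/2}w_B[m,n)^{1/2}\Big).$$
Here $\Delta_m(y)\to0$ by (i). The claim follows from the convergence of $\phi_n(q)$ and the identity
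$$\langle x_n-x_m,y-q\rangle=\big(\phi_n(q)-\phi_m(q)\big)-\big(\phi_n(y)-\phi_m(y)\big).\qquad\square$$

We shall follow weak cluster points along many subsequences at once. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let "almost all" refer to $\mathcal U$. A *time* is a sequence $t=(t^j)_j$ of positive integers tending to infinity. We write $r\le t$ if $r^j\le t^j$ for almost all $j$; any two times are comparable. For $r\le t$, define
$$z(t):=\text{weak-}\lim_{\mathcal U}x_{t^j},\qquad w_B(r,t):=\lim_{\mathcal U}w_B[r^j,t^j)\in[0,\infty],\qquad D(r,t):=\{i\mid w_i(r,t)=\infty\}.$$
The quantity $w_B(r,t)$ is additive over adjacent intervals. For a nondecreasing sequence of times $\mathbf t=(t_k)_{k\ge0}$, put $D(\mathbf t):=\bigcup_kD(t_k,t_{k+1})$.

Choose a closed ball $\mathcal B$ of a separable closed subspace that contains all $x_n$ and a point of $S$. The weak topology of $\mathcal B$ is compact and is given by a metric $\rho$ with $\rho(y,y')\le|y-y'|$. By Remark 2.1, the function $\rho_i(y):=\rho(y,S_i\cap\mathcal B)$ vanishes exactly on $S_i\cap\mathcal B$.

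LEMMA 3.2. *Let $r\le t$ be times.*

(i) *If $w_i(r,t)>0$, then $z(\tau)\in S_i$ for some time $\tau$ with $r\le\tau\le t$.*

(ii) *If $y\in S_i$ for all $i\in D(r,t)$, then $\langle z(t)-z(r),y-q\rangle\ge0$ for all $q\in S$. In particular, $z(t)=z(r)$ if $D(r,t)=\emptyset$.*

(iii) *There is no infinite chain $D(\mathbf t^1)\supsetneq D(\mathbf t^2)\supsetneq\cdots$.*

*Proof.* (i) There is $c>0$ such that $w_i[r^j,t^j)\ge c$ for almost all $j$. For these $j$, some $n=\tau^j\in[r^j,t^j)$ satisfies $|v_n-T_{i,n}v_n|^2\le c^{-1}\sum_{k\ge r^j}g_k$. For the other $j$, put $\tau^j=r^j$. Along a subsequence of the former $j$ we have $x_{\tau^j}\rightharpoonup z(\tau)$, hence $v_{\tau^j}\rightharpoonup z(\tau)$. Now (C3) applies.

(ii) The set $B=\{i\mid y\notin S_i\}$ does not meet $D(r,t)$, so $w_B(r,t)<\infty$ by Lemma 2.3. Pass to the limit in Lemma 3.1(ii). If $D(r,t)=\emptyset$, take $y=q+z(r)-z(t)$.

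(iii) Otherwise pick $i_p\in D(\mathbf t^p)\setminus D(\mathbf t^{p+1})$, and apply Lemma 2.3 to $B=\{i_1,i_2,\dots\}$. The resulting set $F$ lies in $\{i_1,\dots,i_{p-1}\}$ for some $p$, so it does not meet $D(\mathbf t^p)$. But $i_p$ has infinite weight on some interval of $\mathbf t^p$, and hence so does a member of $F$. This is a contradiction. □

The next lemma is the main step. It says that, in the absence of relays, weak cluster points can only move away from $S$ as time advances.

LEMMA 3.3. *Let $q\in S$ and let $t_0\le t_1\le\cdots$ be times. Then $|z(t_k)-q|$ is nondecreasing and $z(t_k)$ converges strongly.*

*Proof.* By translation we may assume $q=0$. Call a nondecreasing sequence of times *regular* if it has both properties, and suppose that some sequence is not regular. By Lemma 3.2(iii), we can choose an irregular $\mathbf t$ for which $D:=D(\mathbf t)$ is minimal. By Lemma 3.2(ii), $D\ne\emptyset$.

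Every $\mathbf s$ with $D(\mathbf s)\subsetneq D$ is regular. Applied to $\mathbf s=(r,t,t,\dots)$, this gives

$$r\le t\ \text{ and }\ D(r,t)\subsetneq D\quad\Longrightarrow\quad|z(r)|\le|z(t)|.\tag{3.3}$$

Put $S_D:=\bigcap_{i\in D}S_i$ and $\delta(y):=\sup_{i\in D}\rho_i(y)$. The function $\delta$ is $1$-Lipschitz for $\rho$ and vanishes exactly on $S_D\cap\mathcal B$. Let $\mathcal R$ be the set of times $r$ with $t_0\le r\le t_k$ for some $k$. Then $D(r,t)\subset D$ whenever $r\le t$ are in $\mathcal R$.

(1) *The chain issued from a time $r$ with $z(r)\notin S_D$.* Put $s_0=r$. Given $s_l$ with $\delta_l:=\delta(z(s_l))>0$, choose $a_l\in D$ with $\rho_{a_l}(z(s_l))>\frac34\delta_l$. Let $s_{l+1}^j$ be the first $n>s_l^j$ with $\rho(x_n,z(s_l))\ge\delta_l/4$. Such an $n$ exists because $(x_n)$ has a weak cluster point in $S_{a_l}$, by (W1) and Lemma 3.2(i). Since $h_n\to0$,

$$\rho(z(\tau),z(s_l))\le\delta_l/4\quad\text{for } s_l\le\tau\le s_{l+1},\qquad\text{with equality for }\tau=s_{l+1}.\tag{3.4}$$

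Hence $\delta_{l+1}\ge\frac34\delta_l>0$, and the chain continues indefinitely.

For $l\ge1$ and $s_{l-1}\le\tau\le s_{l+1}$, (3.4) gives
$$\rho(z(\tau),z(s_l))\le\max\{\delta_{l-1}/2,\ \delta_l/4\}\le\tfrac23\delta_l,$$
so $z(\tau)\notin S_{a_l}$. The same holds for $l=0$ on $[s_0,s_1]$. By Lemma 3.2(i),

$$w_{a_0}(s_0,s_1)=0,\qquad w_{a_l}(s_{l-1},s_{l+1})=0\quad(l\ge1).\tag{3.5}$$

Each $D(s_l,s_{l+1})$ is nonempty, by (3.4) and Lemma 3.2(ii). We claim that

$$\text{some } a\in D \text{ belongs to only finitely many of the sets } D(s_l,s_{l+1}).\tag{3.6}$$

Otherwise, since $D$ is countable, we can select $b_l\in D(s_l,s_{l+1})$ so that every element of $D$ is selected infinitely often. Then $A_l=\{a_l\}$, $B_l=\{b_l\}$ is a relay: for each $M$, the integers $n_l=s_l^j$ satisfy (R2) for almost all $j$. This contradicts (W2).

(2) *Monotonicity.* Let $r\le t$ be in $\mathcal R$. Call $y$ an *anchor* for $(r,t)$ if $|y|\ge|z(r)|$ and $\langle z(\tau),y\rangle\ge|y|^2$ for all $\tau\in\mathcal R$ with $\tau\ge t$. For such $\tau$ we then have

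$$|z(\tau)-y|^2\le|z(\tau)|^2-|z(r)|^2,\tag{3.7}$$

and in particular $|z(r)|\le|z(t)|$.

If $z(r)\in S_D$, then $z(r)$ is an anchor by Lemma 3.2(ii). Otherwise take the chain issued from $r$. There are two cases.

Suppose first that $s_l\le t$ for all $l$. By (3.5) and (3.3), $|z(s_l)|$ is nondecreasing. By (3.6) and the minimality of $D$, a tail of $(s_l)$ is regular, so $z(s_l)$ converges strongly to some $y$. By (3.4), $\delta_l\to0$, whence $y\in S_D$. For $\tau\in\mathcal R$ with $\tau\ge t$, Lemma 3.2(ii) gives $\langle z(\tau),y\rangle\ge\langle z(s_l),y\rangle\to|y|^2$. So $y$ is an anchor.

In the other case, $s_l\le t\le s_{l+1}$ for some $l$. By (3.5), we may apply (3.3) to each of $[s_0,s_1],\dots,[s_{l-1},s_l],[s_l,t]$. Again $|z(r)|\le|z(t)|$.

Thus $|z(t_k)|$ increases to a finite limit $\ell$.

(3) *Convergence.* Suppose that for every $k$ some pair $(t_k,t_m)$ has an anchor. By (3.7), a tail of $(z(t_m))_m$ lies in a ball of radius $(\ell^2-|z(t_k)|^2)^{1/2}$. These radii tend to zero, so the sequence is Cauchy.

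Otherwise there is $k$ for which no pair $(t_k,t_m)$ has an anchor. By (2), $z(t_k)\notin S_D$, and the chain issued from $t_k$ eventually passes each $t_m$. Then either a tail of $\mathbf t$ lies in one interval $[s_l,s_{l+1}]$, or $\mathbf t$ eventually passes each $s_l$. By (3.5) in the first case and (3.6) in the second, some tail $\mathbf t'$ of $\mathbf t$ has $D(\mathbf t')\subsetneq D$. This tail is regular, so $z(t_m)$ converges strongly.

Hence $\mathbf t$ is regular, a contradiction. □

THEOREM 3.4. *Suppose that* (C1)–(C3) *hold for every $i\in I$, that $S\ne\emptyset$, and that the parameters satisfy* (H), (W1) *and* (W2). *Then every sequence generated by* (1.1) *that satisfies* (1.2) *converges weakly to a point of $S$.*

*Proof.* Let $y_0$ be a weak cluster point of $(x_n)$, and write $y_0=z(t_0)$. Let $(i_k)_{k\ge1}$ list every element of $I$ infinitely often. By (W1) and Lemma 3.2(i), there are times $t_0\le t_1\le\cdots$ with $z(t_k)\in S_{i_k}$ for $k\ge1$.

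By Lemma 3.3, $z(t_k)$ converges strongly to some $y$, and $y$ lies in every $S_i$. Applying Lemma 3.3 with $q=y$ gives
$$|y_0-y|\le\lim_k|z(t_k)-y|=0.$$
So $y_0\in S$, and Lemmas 3.1(i) and 2.1 finish the proof. □

Known bounds that guarantee (1.2) can be combined with this theorem. The bound below is that of [15] for constant relaxation. It is implied by the one in [14, Theorem 3.3].

THEOREM 3.5. *Assume* (C1)–(C3), $S\neq\emptyset$, (W1) *and* (W2). *Let $(\theta_n)$ be nondecreasing, with a limit $\theta$ satisfying $\alpha\theta(1+\theta)<(1-\alpha)(1-\theta)^2$. Then every sequence generated by* (1.1) *converges weakly to a point of $S$.*

*Proof.* Since $\theta<1$, (H) holds. Fix $q\in S$, and for $n\ge2$ put
$$\Gamma_n:=\phi_n(q)-\theta_{n-1}\phi_{n-1}(q)+\nu(1-\theta_{n-1})|h_n|^2 .$$
We have $g_n\ge|f_n|^2\ge(1-\theta_n)|h_{n+1}|^2-\theta_n(1-\theta_n)|h_n|^2$. Thus (3.2) and $\theta_{n-1}\le\theta_n$ give
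$$\Gamma_{n+1}-\Gamma_n\le\big[\tfrac12\theta_n(1+\theta_n)+\nu\theta_n(1-\theta_n)-\nu(1-\theta_{n-1})\big]|h_n|^2 .$$
The bracket tends to $\frac12\theta(1+\theta)-\nu(1-\theta)^2<0$, so $\Gamma_n$ is eventually nonincreasing. Therefore $\phi_n(q)\le\theta\phi_{n-1}(q)+C$ for some $C$. It follows that $\phi_n(q)$ is bounded and $\Gamma_n$ is bounded below. Hence $\sum_n|h_n|^2<\infty$, and Theorem 3.4 applies. □

## 4. Necessity of the Conditions

In this section $H$ is infinite dimensional, and the parameters $(\theta_n)$ and $(w_{i,n})$ are prescribed. A *counterexample* is a family of demi-closed mappings $T_i\in\mathcal F_\alpha$ fixing $0$, together with a sequence generated by (1.1) with $T_{i,n}=T_i$, which satisfies $\sum_n|h_n|^2<\infty$ but does not converge weakly to a common fixed point.

PROPOSITION 4.1. *If* (H) *fails, there is a counterexample.*

*Proof.* For every $L$ there are arbitrarily large $m$ with $\theta_{m+1}\cdots\theta_{m+L}\ge1/2$: keep the last $L$ factors of a much longer product close to $1$.

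We first build a sequence in $\mathbb R^2$ of the form
$$\xi_{n+1}=\tilde\xi_n+\varphi_n,\qquad \tilde\xi_n:=\xi_n+\theta_n(\xi_n-\xi_{n-1}),\qquad \langle\varphi_n,\tilde\xi_n\rangle\le-\frac{|\varphi_n|^2}{2\alpha}.\tag{4.1}$$
Start with $\xi_0=\xi_1$ of norm one. Suppose that the last two terms equal $\xi$, with $|\xi|\ge1$, and let $L\ge4/\alpha$ be an integer. Choose a later $m$ as above, and put $\varphi_n=0$ until time $m$.

Take $\varphi_m=\varphi$ with $|\varphi|=1/L$ and $\langle\varphi,\xi\rangle=-|\varphi|^2/(2\alpha)$, and put $\varphi_n=0$ for $m<n<m+L$. Then $\xi_{m+k}=\xi+t_k\varphi$ with $t_k\in[k/2,k]$ for $1\le k\le L$. Finally put $\varphi_{m+L}=-\theta_{m+1}\cdots\theta_{m+L}\,\varphi$, so that $\xi_{m+L+1}=\xi_{m+L}$. This last step satisfies (4.1), because $\langle\varphi,\xi+t\varphi\rangle\ge|\varphi|^2/(2\alpha)$ for $t\ge1/\alpha$.

Since $|\xi+t\varphi|^2=|\xi|^2+t(t-1/\alpha)/L^2$, the squared norm stays above $|\xi|^2-1$ and ends at $|\xi|^2+1/8$ or more. The squared increments add up to at most $1/L$. Repeating this with $L$ doubled each time, we get $|\xi_n|\to\infty$ and $\sum_n|\xi_n-\xi_{n-1}|^2<\infty$.

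Next let $s_0=s_1=1$ and $s_{n+1}=\lambda\tilde s_n$, where $\tilde s_n:=s_n+\theta_n(s_n-s_{n-1})$. Each $\tilde s_n$ is a polynomial in $\lambda$ of degree exactly $n-1$. We can therefore fix $\lambda\in(1-\alpha,1)$ for which the $\tilde s_n$ are nonzero and distinct. With $d_n=s_n-s_{n-1}$ and $\omega=1/\lambda-1$, we have $d_{n+1}+\omega s_{n+1}=\theta_nd_n$. Multiplying by $2d_{n+1}$ gives
$$(1+\omega)d_{n+1}^2+\omega s_{n+1}^2\le d_n^2+\omega s_n^2,$$
so $\sum_n d_n^2<\infty$.

Put $x_n=(\xi_n,s_n)\in\mathbb R^3\subset H$. The points $v_n=(\tilde\xi_n,\tilde s_n)$ are distinct and nonzero, and $|v_n|\to\infty$. Define $Tv_n:=x_{n+1}$, and $Tx:=\lambda x$ elsewhere. Then $\mathrm{Fix}(T)=\{0\}$, and $T\in\mathcal F_\alpha$ by (4.1) and the choice of $\lambda$. A bounded sequence with residuals tending to zero eventually avoids all the $v_n$, so it tends to $0$. Hence $T$ is demi-closed. Take $T_i=T$ for all $i$. □

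PROPOSITION 4.2. *If* (H) *holds and* (W1) *fails, there is a counterexample.*

*Proof.* Let $\sum_nw_{i,n}<\infty$. Choose $\varepsilon\in(0,\alpha]$ with $4\kappa\varepsilon\sum_nw_{i,n}\le1$. Put $T_i=(1-\varepsilon)\mathrm{Id}$ and $T_j=\mathrm{Id}$ for $j\ne i$, and let $x_0=x_1$ have norm one. Then $|h_{n+1}|\le\theta_n|h_n|+\varepsilon w_{i,n}|v_n|$. By induction and Lemma 2.2, $|v_n|\le2$ and $\sum_{k\le n}|h_k|\le1/2$ for all $n$. So $(x_n)$ has a nonzero limit, whereas $0$ is the only common fixed point. □

To turn a relay into a counterexample we need a geometric lemma.

LEMMA 4.3. *Let $(a_k)_{k\ge1}$ and $(b_k)_{k\ge0}$ be sequences of labels such that each $a_k$ equals $b_l$ for infinitely many $l$. In a separable infinite dimensional Hilbert space $X$ there is a sequence $(z_k)_{k\ge0}$ with $z_0=0$, $z_1\ne0$ and $z_k\rightharpoonup0$ that has the following properties.*

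(i) *$\langle z_{k+1}-z_k,z_l\rangle\ge0$ whenever $k\ge0$, $l\ge1$ and $a_l\ne b_k$.*

(ii) *For every $d\in X$ and $\eta>0$, there are a finite nonempty set $\mathcal C$ of labels from $(a_k)$ and vectors $V_c$ $(c\in\mathcal C)$ with sum $d$, such that $\langle V_c,z_l\rangle\ge-\eta/|\mathcal C|$ whenever $a_l\ne c$.*

*Proof.* Write $X=E\oplus G$ with $E=L^2(\mathbb R)$ and $G=\ell^2$. Suitable translates $\psi(t)\in E$ of a Gaussian satisfy $\langle\psi(s),\psi(t)\rangle=e^{-(s-t)^2}$, and $\psi(t)\rightharpoonup0$ as $t\to\infty$ (see [5]). For $j\ge1$ put
$$y_j:=\exp\Big(2\sum_{m<j}m^{-2}\Big)\,\psi\Big(\sum_{m<j}m^{-1}\Big).$$
Then $y_j\rightharpoonup0$, all $\langle y_j,y_m\rangle$ are positive, and

$$\langle y_{j+1}-y_j,y_m\rangle>0\qquad(m\ge j).\tag{4.2}$$

Indeed, for $m=j$ the left side is $|y_j|^2(e^{1/j^2}-1)$. For $m>j$, both the scalar factor and the kernel increase when $j$ is replaced by $j+1$.

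Say that $V$ is *positive on* $y$ if $\langle V,y\rangle>0$. We construct the $z_l$ in stages, together with integers $1=k_1<k_2<\cdots$ and positive numbers $\delta_j\le\delta_{j-1}/2$. At the start of stage $j$, with $k=k_j$, we require:

- (a) The $G$-components of $z_1,\dots,z_k$ are linearly independent, $z_k-y_j\in G$, $|z_k-y_j|\le\delta_{j-1}$, and $y_{j+1}-z_k$ is positive on $z_k$.
- (b) For $0\le p<k$, the step $z_{p+1}-z_p$ is positive on $z_k$, on every $y_m$ with $m>j$, and on every $z_l$ with $1\le l<k$ and $a_l\ne b_p$.

For $j=1$, take $z_1=y_1+\delta_0e$, with a unit vector $e\in G$ and $\delta_0>0$ small.

*Stage $j$.* Let $G_j$ be the span of the $G$-components of $z_1,\dots,z_k$. For $1\le p<k$, choose $z_p^*\in G_j$ with $\langle z_p^*,z_p\rangle=1$ and $\langle z_p^*,z_l\rangle=0$ for the other $l\le k$. Let $\mathcal C=\{a_1,\dots,a_k\}$ and $J=|\mathcal C|$. For any label $c$, put
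$$U_c:=\sum_{1\le p<k}\Big(\frac1J-\mathbf 1_{\{a_p=c\}}\Big)z_p^* .$$
These vectors take finitely many values, are orthogonal to $E$ and to $z_k$, and satisfy

$$\sum_{c\in\mathcal C}U_c=0,\qquad\langle U_c,z_l\rangle=\frac1J\quad\text{if } 1\le l<k,\ a_l\ne c.\tag{4.3}$$

Put $d=y_{j+1}-z_k$ and $V_c=d/J+\Lambda U_c$, where $\Lambda>\max_{l\le k}|\langle d,z_l\rangle|$. By (a), (4.2) and (4.3), each $V_c$ has the positivity properties in (b), with $c$ in place of $b_p$. Also $\sum_{c\in\mathcal C}V_c=d$.

Let $\Sigma_j$ be the segment $[z_k,y_{j+1}]$, and let $\Sigma_j'$ be its closed $\delta_j$-neighbourhood. We choose $\delta_j\le\delta_{j-1}/2$ so small that:

- the inner products of the earlier steps, and of all $V_c$, with points of $\Sigma'_j$ have a positive lower bound;
- $y_{j+2}-z$ is positive on $z$ whenever $|z-y_{j+1}|\le\delta_j$;
- $2\delta_jJ\sum_{p<k}|z_p^*|\le1/j$.

Take an integer $L>\sum_{c\in\mathcal C}|V_c|/\delta_j$. Every label of $\mathcal C$ recurs in $(b_l)$. So there are $k_{j+1}>k$ and numbers $\lambda_l\in\{0,1/L\}$, $k\le l<k_{j+1}$, such that the labels $b_l$ with $\lambda_l\ne0$ run $L$ times through $\mathcal C$ in a fixed order. The path from $z_k$ with steps $\lambda_lV_{b_l}$ ends at $y_{j+1}$, and stays at distance less than $\delta_j$ from $\Sigma_j$.

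Perturb the $\lambda_l$ slightly to make them all positive, keeping their sum equal to $J$. Choose orthonormal vectors $e_l\in G$ orthogonal to $G_j$, and define
$$z_{l+1}:=z_l+\lambda_l(V_{b_l}+\varepsilon e_l)\qquad(k\le l<k_{j+1}).$$
If the perturbation and $\varepsilon>0$ are small, the new points lie in $\Sigma_j'$, the last one is within $\delta_j$ of $y_{j+1}$, and the new steps are positive on all of $\Sigma_j'$. The $E$-component of the last point is exactly $y_{j+1}$, because $\sum_l\lambda_l=J$. The vectors $e_l$ preserve linear independence, and they do not affect inner products with $E$ or with $z_1,\dots,z_k$. Hence (a) and (b) hold for $j+1$.

*Conclusion.* Property (i) follows from (b). The points of stage $j$ lie within $\delta_{j-1}+\delta_j$ of $[y_j,y_{j+1}]$, so $z_l\rightharpoonup0$.

For (ii), use the objects of stage $j$. Every $z_l$ with $l\ge k_j$ lies within $2\delta_j$ of $\Sigma_j\cup E$, and the $z_p^*$ are orthogonal to this set. Therefore $J|\langle U_c,z_l\rangle|\le1/j$ for $l\ge k_j$. Given any $d\in X$, now put $\Lambda=|d|\sup_l|z_l|$ and $V_c=d/J+\Lambda U_c$. By (4.3), the $V_c$ with $c\in\mathcal C$ add up to $d$, and $\langle V_c,z_l\rangle\ge0$ if $l<k_j$ and $a_l\ne c$. For $l\ge k_j$,
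$$J\langle V_c,z_l\rangle\ge-\sup_{m\ge k_j}|\langle d,z_m\rangle|-\Lambda/j,$$
which is at least $-\eta$ when $j$ is large. □

PROPOSITION 4.4. *If* (H) *holds and* (W2) *fails, there is a counterexample.*

*Proof.* Let $(A_k)$, $(B_k)$ be a relay. Apply Lemma 4.3 with the sets $a_k=A_k$ and $b_k=B_k$ as labels, in a closed subspace $X$ of $H$ whose orthogonal complement contains an orthonormal sequence $(u_p)_{p\ge1}$. Put
$$K_i:=\overline{\mathrm{conv}}\big(\{0\}\cup\{z_l\mid l\ge1,\ i\notin A_l\}\big)\subset X .$$
If $i\in c$ and $i\notin A_l$, then $A_l\ne c$. So the lower bounds of Lemma 4.3 for a vector with label $c$ hold on all of $K_i$, for each $i\in c$.

Fix $R\ge\max\{20,\,2\sup_k|z_k|+2\}$, and set
$$Q:=1+2(R+2)^2,\qquad C_0:=1+Q/\alpha,\qquad\varepsilon:=\alpha/(8\kappa^4C_0).$$
Start from $x_0=x_1=Ru_1$. We shall choose vectors $f_{i,n}$, which will become $T_iv_n-v_n$, and put $f_n=\sum_iw_{i,n}f_{i,n}$ and $x_{n+1}=v_n+f_n$.

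Inertia is handled through the auxiliary points $\hat x_n:=x_n+\theta_n\sigma_nh_n$. Since $\sigma_n=1+\theta_{n+1}\sigma_{n+1}$,

$$\hat x_{n+1}=\hat x_n+\sigma_nf_n,\qquad|\hat x_n-x_n|\le\kappa|h_n|,\qquad|\hat x_n-v_n|\le\kappa|h_n|.\tag{4.4}$$

(1) *Moves.* Time is divided into consecutive finite windows, and one *move* is made on each. A move on a window $P$ is specified by:

- sets $A,B\subset I$, where the weight $W$ of $B$ on $P$ is at least $1$;
- a vector $d$ and a number $\beta\ge0$ with $\langle d,y\rangle\ge-\beta$ for all $y\in K_i$ and $i\in B$;
- a unit vector $u$ orthogonal to $X$ and to $d$.

Its *cost* is $|d|^2/W+\beta+w_A(P)$, where $w_A(P)$ is the weight of $A$ on $P$. For $n\in P$ define
$$\lambda_{i,n}:=\frac{\mathbf 1_B(i)}{\sigma_nW},\qquad\mu_{i,n}:=2\lambda_{i,n}\beta+\frac Q\alpha\lambda_{i,n}^2|d|^2+\frac\alpha4\mathbf 1_A(i)+\varepsilon_n,$$
$$f_{i,n}:=\lambda_{i,n}d-\frac{\lambda_{i,n}\langle d,v_n\rangle+\mu_{i,n}}{\langle u,v_n\rangle}\,u .$$
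We check in (3) that the denominator is nonzero. The number $\varepsilon_n\in(0,2^{-n}\varepsilon)$ is chosen so that $v_{n+1}\notin\{v_1,\dots,v_n\}$. This is possible because $v_{n+1}$ depends injectively on $\varepsilon_n$.

By construction, $\langle f_{i,n},v_n\rangle=-\mu_{i,n}<0$. By (4.4), during the move the component of $\hat x_n$ orthogonal to $u$ advances along a segment, with total displacement exactly $d$.

(2) *The schedule.* Round $p\ge1$ begins with $\hat x_n$ a multiple of $u_p$, and has three phases. Unless stated otherwise, $A=\emptyset$, $\beta=0$ and $u=u_p$.

*Phase I.* Take windows from (R2) for a large $M\ge p$, with $n_0$ beyond the current time. Wait until $n_0$ by a move with $d=0$ and $B=I$. For $0\le k<p$, make on $[n_k,n_{k+1})$ the move
$$d=z_{k+1}-z_k,\qquad B=B_k,\qquad A=(A_k\cup A_{k+1})\cap[0,p],$$
where $A_0:=\emptyset$. These moves are allowed by Lemma 4.3(i). Their total cost is at most $\sum_{k<p}(|z_{k+1}-z_k|^2+2)/M$. At the end, the $X$-component of $\hat x_n$ is $z_p$.

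*Phase II.* Decompose $-z_p=\sum_{c\in\mathcal C}V_c$ by Lemma 4.3(ii), with $\eta$ small. Take an integer $L\ge p\sum_c|V_c|$, and run $L$ times through $\mathcal C$, making the moves
$$d=V_c/L,\qquad B=c,\qquad\beta=\eta/(L|\mathcal C|).$$
By (R1) and (R2), each $c\in\mathcal C$ has infinite total weight, so $W$ can be made as large as we wish. The $X$-component stays within $1/p$ of $[0,z_p]$ and ends at $0$.

*Phase III.* With $B=I$ and long windows, first make the move $d=\frac34Ru_{p+1}$. Then, with $u=u_{p+1}$, make the move $d=-\langle\hat x_n,u_p\rangle u_p$, where $n$ is the time at which it starts. This leaves a multiple of $u_{p+1}$.

We choose $M$, $\eta$ and the window lengths so that round $p$ costs at most $2^{-p}\varepsilon$.

(3) *Estimates.* We show by induction that

$$\big||\hat x_n|-R\big|\le1,\qquad|v_n|\le R+2,\qquad|\langle u,v_n\rangle|\ge1,\tag{4.5}$$

where $u$ belongs to the move in progress. This is clear for $n=1$. Suppose it holds up to time $n$.

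We have $\mu_{i,n}\le\alpha/4+C_0\varepsilon\le\alpha/2$ and $|f_{i,n}|^2\le Q\lambda_{i,n}^2|d|^2+2\mu_{i,n}^2$. Hence, for $y\in K_i$,

$$\frac1{2\alpha}|f_{i,n}|^2\le\mu_{i,n}-\lambda_{i,n}\beta\le\langle f_{i,n},y-v_n\rangle.\tag{4.6}$$

The same holds at all earlier times. Put $\mu_k:=\sum_iw_{i,k}\mu_{i,k}$. The bound on the costs gives $\sum_{k\le n}\mu_k\le C_0\varepsilon$, and (4.6) gives $|f_k|^2\le2\mu_k$. By Lemma 2.2,

$$\sum_{k\le n}|f_k|^2\le2C_0\varepsilon,\qquad\sum_{k\le n+1}|h_k|^2\le2\kappa^2C_0\varepsilon.\tag{4.7}$$

By (4.4),
$$|\hat x_{k+1}|^2-|\hat x_k|^2=-2\sigma_k\mu_k+2\sigma_k\langle f_k,\hat x_k-v_k\rangle+\sigma_k^2|f_k|^2 .$$
Summing and using (4.7), we obtain $\big||\hat x_{n+1}|^2-R^2\big|\le8\kappa^3C_0\varepsilon\le1$. By (4.4) and (4.7), also $|\hat x_{n+1}-v_{n+1}|\le1$. This gives the first two bounds in (4.5).

The component of $\hat x_{n+1}$ orthogonal to the current $u$ has norm at most $\frac34R$. In Phases I and II this follows from the choice of $R$, and in the first move of Phase III from the choice of $d$. In the second move of Phase III it follows from $(R+1)^2-\frac9{16}R^2\le\frac9{16}R^2$. Therefore
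$$|\langle u,v_{n+1}\rangle|\ge(R-1)-\tfrac34R-1\ge1,$$
and the induction is complete.

(4) *The mappings.* Define
$$T_iv_n:=v_n+f_{i,n},\qquad T_ix:=x+\alpha(P_{K_i}x-x)\quad\text{for } x\notin\{v_n\mid n\ge1\},$$
where $P_{K_i}$ is the metric projection. The $v_n$ are distinct and lie outside $X$, and $f_{i,n}\ne0$. So $T_i$ is well defined and $\mathrm{Fix}(T_i)=K_i\ni0$. By (4.6) and the variational inequality for $P_{K_i}$, we have $T_i\in\mathcal F_\alpha$. The sequence $(x_n)$ obeys (1.1), and $\sum_n|h_n|^2<\infty$ by (4.7).

To prove demi-closedness, let $\xi_m\rightharpoonup\xi$ and $\xi_m-T_i\xi_m\to0$. If infinitely many $\xi_m$ differ from all the $v_n$, their distances to $K_i$ tend to zero, and $\xi\in K_i$.

Otherwise we may assume that $\xi_m=v_{n(m)}$. Since no $f_{i,n}$ vanishes, $n(m)\to\infty$, and so $\hat x_{n(m)}\rightharpoonup\xi$. During a move with $i\in A$ we have
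$$|f_{i,n}|\ge\frac{\mu_{i,n}}{|v_n|}\ge\frac{\alpha}{4(R+2)}.$$
Hence $i\notin A$ at time $n(m)$ for large $m$.

In round $p$, the component of $\hat x_n$ in $X^\perp$ is a bounded combination of $u_p$ and $u_{p+1}$, so it tends weakly to $0$. The $X$-component either lies within $1/p$ of $[0,z_p]$, or lies on $[z_k,z_{k+1}]$ during the $k$-th window of Phase I. If the first alternative occurs for infinitely many $m$, then $\xi=0\in K_i$. In the second alternative, $p\ge i$ and $i\notin A$ imply $i\notin A_k\cup A_{k+1}$, so the segment lies in $K_i$. Again $\xi\in K_i$. Thus $T_i$ is demi-closed.

Finally, in every round the $X$-component of $\hat x_n$ takes both values $0$ and $z_1\neq0$. Both are therefore weak cluster points of $(x_n)$, and $(x_n)$ does not converge weakly. □

## 5. Application to Common Fixed Point Problems

We now take $T_{i,n}=T_i$, so that (1.1) becomes

$$x_{n+1}=\sum_{i\in I}w_{i,n}T_i\big(x_n+\theta_n(x_n-x_{n-1})\big).\tag{5.1}$$

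THEOREM 5.1. *Let $H$ be infinite dimensional, $\alpha\in(0,1)$ and $(\theta_n)\subset[0,1]$, and let the weights be as in* (1.1). *The following are equivalent.*

(i) *For every family $(T_i)_{i\in I}$ of demi-closed mappings in $\mathcal F_\alpha$ with a common fixed point, every sequence generated by* (5.1) *that satisfies* (1.2) *converges weakly to a common fixed point.*

(ii) *Conditions* (H), (W1) *and* (W2) *hold.*

*The implication* (ii) $\Rightarrow$ (i) *holds in every real Hilbert space.*

*Proof.* Theorem 3.4 with $S_i=\mathrm{Fix}(T_i)$ gives (ii) $\Rightarrow$ (i). Propositions 4.1, 4.2 and 4.4 give the converse. □

Condition (W2) is often easy to check. Call an index $i$ *admissible* if $\liminf_nw_i[n,n+N_i)>0$ for some integer $N_i$.

LEMMA 5.2. *Condition* (W2) *holds in each of the following cases.*

(i) *All indices, with at most one exception, are admissible.*

(ii) *$I$ has at most two elements.*

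(iii) *There are a finite partition $I=I_1\cup\dots\cup I_J$, sequences $\beta_{1,n}\ge\dots\ge\beta_{J,n}\ge0$, and positive constants $C$ and $c_i$, such that $\sum_{i\in I_s}w_{i,n}\le C\beta_{s,n}$ for all $s$ and $n$, and each $i\in I_s$ satisfies $w_{i,n}\ge c_i\beta_{s,n}$ for all large $n$.*

*Proof.* Suppose there is a relay. Each $A_k$ equals some $B_l$, so it is nonempty. The $A_k$ cannot all be the same singleton: we would have $A_l=B_l$ for some $l\ge1$, which contradicts (R2) for large $M$.

(i) The windows in (R2) have length at least $M$ and begin no earlier than $M$. So no $A_k$ contains an admissible index, and all the $A_k$ are the same singleton.

(ii) By (R2), $A_k\cup A_{k+1}\ne I$ for every $k$. Again all the $A_k$ are the same singleton.

(iii) Let $s(k)$ be the least $s$ for which $A_k$ meets $I_s$. Choose $k$ with $s(k)$ maximal, then $l\ge1$ with $B_l=A_k$, and $i\in A_l\cap I_{s(l)}$. For large $M$,
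$$M\le w_{B_l}[n_l,n_{l+1})\le JC\sum_{n_l\le n<n_{l+1}}\beta_{s(l),n}\le\frac{JC}{c_i}\,w_i[n_l,n_{l+1})\le\frac{JC}{c_iM},$$
which is impossible. □

The first corollary shows that the summability assumption in [14, Corollary 4.3] cannot be weakened.

COROLLARY 5.3. *Let $H$ be infinite dimensional and assume* (H). *Let $I=\{1,2,\dots\}$ and $\gamma_i>0$, and put $w_{i,n}=\gamma_i/\sum_{k\le n}\gamma_k$ for $i\le n$ and $w_{i,n}=0$ for $i>n$. Then statement* (i) *of Theorem 5.1 holds if and only if $\sum_k\gamma_k<\infty$.*

*Proof.* If the series converges, every index is admissible, so (W1) and (W2) hold. If it diverges, $w_{i,n}\to0$ for every $i$. Then $M+1$ consecutive windows of length $M$, taken late enough, show that $A_k=B_k=I$ is a relay. □

COROLLARY 5.4. *Let $H$ be infinite dimensional and assume* (H). *Let $I=\mathbb N$, $\gamma_i>0$, $\sum_i\gamma_i<\infty$ and $p_i\ge p_0=0$, and put*
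$$w_{i,n}=\frac{\gamma_in^{-p_i}}{\sum_j\gamma_jn^{-p_j}} .$$
*Then statement* (i) *of Theorem 5.1 holds if and only if all $p_i\le1$ and the set $\{p_i\mid i\in\mathbb N\}$ is finite.*

*Proof.* The denominator lies between $\gamma_0$ and $\sum_j\gamma_j$, so (W1) means that all $p_i\le1$. Assume this. If there are finitely many exponents, Lemma 5.2(iii) gives (W2).

Otherwise there is a strictly monotone sequence $p_{i_0},p_{i_1},\dots$ in $(0,1)$. For $e\in(0,1)$, a window of length $\lceil n^e\rceil$ inside $[n,2n]$ gives the index $i$ a weight of exact order $n^{e-p_i}$ as $n\to\infty$. For each $M$ we use $M+1$ consecutive windows of this kind, starting at a large $n$.

If the sequence increases, give the $k$-th window an exponent $e_k\in(p_{i_k},p_{i_{k+1}})$. Let $\pi(k)\le k$ take every value in $\mathbb N$ infinitely often. Then $A_k=\{i_{k+1}\}$, $B_k=\{i_{\pi(k)}\}$ is a relay.

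If the sequence decreases, let $B=\{i_0,i_1,\dots\}$. Give all the windows one exponent $e\in(0,1)$ that exceeds $\inf_{i\in B}p_i$ and is smaller than every $p_i$ with $i\in B\cap[0,M]$. Then $A_k=B_k=B$ is a relay. □

REMARK 5.1. Theorems 3.4 and 3.5 apply with $\alpha=1/2$ to resolvents $T_{i,n}=(\mathrm{Id}+\lambda_{i,n}\mathcal A_i)^{-1}$ of maximal monotone operators with a common zero, provided $\inf_n\lambda_{i,n}>0$ for each $i$. They also apply to subgradient projections for a consistent system of continuous convex inequalities whose subdifferentials are bounded on bounded sets. In both cases (C1)–(C3) hold for each $i$, as recalled in [14].

REMARK 5.2. The necessity in Theorem 5.1 concerns the whole class of demi-closed mappings in $\mathcal F_\alpha$, which is the class treated in [14]. The mappings built in Propositions 4.1 and 4.4 are in general discontinuous, and we make no necessity claim for the subclass of nonexpansive mappings. Proposition 4.4 also uses infinite dimension in an essential way.
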